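# A nested primal–dual scheme that reaches the FISTA rate on bounded conic problems with log log(1/ε) changes of metric

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a nested primal–dual algorithm for minimizing a smooth convex function under conic constraints. Each outer iteration factorizes one matrix and runs a prefixed number of inertial primal–dual iterations, whose dual iterates define the metric of the next loop. An inner iteration needs one gradient, one solve with the stored factor and one exact proximal step on a barrier. This step is explicit for linear, second-order cone and semidefinite constraints. Assuming that blockwise bounds on an optimal slack and multiplier are known, we prove that $J$ factorizations and $N$ inner iterations give objective error and infeasibility $O(N^{-2+2^{1-J}})$. The constant is proportional to the barrier parameter times the two bounds, plus the usual FISTA constant, and involves no condition number or error bound. Hence a relative accuracy $\epsilon$ on this scale takes $O(\epsilon^{-1/2})$ iterations and only $\lceil\log_2\log_2(1/\epsilon)\rceil$ factorizations. The same rates follow for composite problems with a block-separable Lipschitz term. We also prove that, on linear programs, the exponent is optimal for every $J$ among weighted least-squares methods that treat constraints with equal histories equally.

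**Keywords** Primal–dual algorithms · Nested iterations · Inertial techniques · Variable metric · Conic optimization · Lower complexity bounds

## 1 Introduction

This paper concerns the composite convex problem

$$\min_{u\in\mathbb R^d}F(u)\equiv f(u)+g(Au),\tag{1}$$

where $f$ is smooth, and its conic form

$$\min_{u\in\mathbb R^d}f(u)\quad\text{subject to}\quad r(u)\equiv Au-b\in K.\tag{2}$$

Problem (2) is the case of (1) in which $g$ is the indicator function of $b+K$. Conversely, total variation and its higher-order variants, nuclear norms and the Kullback–Leibler divergence are brought to the form (2) through their epigraphs.

FISTA [1] solves (1) with an $O(1/N^2)$ error after $N$ iterations if the proximal operator of $g\circ A$ is available. Otherwise an inner loop is needed, and the rate is retained by making that loop increasingly accurate [24]. Chen and Loris [4] showed that, without inertia, a prefixed number of warm-started inner iterations suffices for convergence. Bonettini, Prato and Rebegoldi [2] added a safeguarded inertial step, but the rate they obtained remains $O(1/N)$. They left open the use of variable metrics and the choice of the number of inner iterations. We ask whether these two ingredients can restore the FISTA rate, and how often the metric must change.

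Existing methods can be grouped by the number of matrices they factorize.

Without any factorization, the typical rate is $O(1/N)$ [3, 5], and it cannot be improved in general [19]. Faster rates rely on additional structure. Condat, Sadiev and Richtárik [9] obtain $O(1/N^2)$ when the dual problem is strongly convex. Li and Wang [15] obtain it up to logarithms for conic polyhedral $g$, with a constant that depends on a quadratic growth modulus.

With one factorization we find ADMM, whose rate is again $O(1/N)$ [13], even when the smooth part is accelerated [18]. Its combination with a barrier in [16] does not improve this order. Practical solvers occasionally change the penalty parameters and refactorize [23], and adaptive scalings remain an active subject [21, 25]. We know of no earlier proof that a few such changes improve the worst-case exponent.

At the other extreme, interior-point methods [17] change the matrix at every step. They need $O(\sqrt\vartheta\log(1/\epsilon))$ steps, where the barrier parameter $\vartheta$ is the number of inequalities in the linear case. Reweighted least-squares methods for $\ell_1$ regression and related problems [6, 7, 10] also change the matrix at every step, and need about $\vartheta^{1/3}\,\mathrm{poly}(1/\epsilon)$ steps for a multiplicative error $\epsilon$.

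We determine what happens between these extremes. Suppose that an optimal slack $r(\hat u)$ and a multiplier are bounded by known numbers $\xi$ and $\zeta$. The bounds are componentwise for linear programs, spectral for other symmetric cones, and blockwise in norm for general cones. Bounds of this kind are also used to initialize infeasible interior-point methods [22]. If $\nabla f$ is $L$-Lipschitz continuous, our scheme with $J$ factorizations and $N$ inner iterations has objective error at most

$$\frac{64\,\big(4\vartheta\xi\zeta+L\|\hat u-u_0\|^2\big)}{N^{\,2-2^{1-J}}},\tag{3}$$

and a corresponding bound holds for the infeasibility. The exponents are $1,\ 3/2,\ 7/4,\ 15/8,\dots$ Thus a single refactorization already improves the exponent, and about $\log_2\log_2N$ of them give the FISTA rate.

We then show that every one of these exponents is optimal on linear programs, within a class of methods that contains our scheme, the scheme of [2], ADMM and the standard primal–dual interior-point iterations. In this class, refactorizing at every step improves the dimension-free worst case by at most a constant factor over refactorizing $\log_2\log_2N$ times.

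Section 2 contains the setting and the construction of the metric. Section 3 presents and analyzes the algorithm. Section 4 proves the lower bound, and Sect. 5 concludes.

## 2 Preliminaries

For a positive semidefinite operator $D$ we write $\langle x,y\rangle_D=\langle x,Dy\rangle$ and $\|x\|_D^2=\langle x,x\rangle_D$. The adjoint of $A$ is $A^T$. A cone $K$ is *proper* if it is closed, convex, pointed and has nonempty interior. Its dual cone is $K^*$, and $x\preceq y$ means $y-x\in K$.

### 2.1 Basic notions on cones and barriers

A symmetric cone is the cone of squares of a Euclidean Jordan algebra. We denote the product by $\circ$ and the unit by $e$, use the inner product $\operatorname{tr}(x\circ y)$, and set $\mathsf L_ax=a\circ x$ and $\mathsf P_a=2\mathsf L_a^2-\mathsf L_{a^2}$. For the nonnegative orthant, $\mathsf P_a=\operatorname{diag}(a)^2$. For positive semidefinite matrices, $\mathsf P_ax=axa$.

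**Lemma 1** [11, Chapters II–IV] *Let $K$ be a symmetric cone, $\phi=-\log\det$, and $a,w\in\operatorname{int}K$.*

*(i) $K^*=K$, every operator $\mathsf L_x$ is self-adjoint, and $\nabla\phi(w)=-w^{-1}$.*

*(ii) If $a$ has eigenvalues $\lambda_i$, the space is an orthogonal sum of subspaces on which $\mathsf L_{a^s}$ and $\mathsf P_{a^s}$ act, for all $s\in\mathbb R$, as the scalars $(\lambda_i^s+\lambda_j^s)/2$ and $(\lambda_i\lambda_j)^s$.*

*(iii) $\mathsf P_aK=K$, $(\mathsf P_aw)^{-1}=\mathsf P_{a^{-1}}w^{-1}$, and $\det(\mathsf P_aw)=(\det a)^2\det w$.*

**Lemma 2** [17, Chapter 2] *Let $K$ be a proper cone and $\phi$ a logarithmically homogeneous self-concordant barrier for $K^*$ with parameter $\vartheta$. Let $w\in\operatorname{int}K^*$ and $H=\nabla^2\phi(w)$. Then $H\succ0$, $-\langle\nabla\phi(w),w\rangle=\vartheta\ge1$, and*

*(i) $w-h\in K^*$ whenever $\|h\|_H\le1$;*

*(ii) $\|v\|_H\le-\langle\nabla\phi(w),v\rangle$ for all $v\in K^*$.*

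### 2.2 Problem setting

We consider (2) under the following hypotheses.

**Assumption 1**

(i) The function $f:\mathbb R^d\to\mathbb R$ is convex and differentiable, and there is a matrix $\Lambda\succeq0$ such that
$$f(u)\le f(u')+\langle\nabla f(u'),u-u'\rangle+\tfrac12\|u-u'\|_\Lambda^2\qquad\forall\,u,u'\in\mathbb R^d.$$

(ii) $\Lambda+A^TA\succ0$.

(iii) $K=K_1\times\dots\times K_m$, and each factor is of one of the following types.

- Type S: $K_i$ is a symmetric cone of rank $\vartheta_i$. We set $\phi_i=-\log\det$ and $X_i=V_i=\{x:0\preceq x\preceq e\}$.
- Type G: $K_i$ is any proper cone, and $\phi_i$ is a barrier for $K_i^*$ as in Lemma 2, with parameter $\vartheta_i$. The sets $X_i$ and $V_i$ are the intersections of $K_i$ and $K_i^*$ with the unit ball.

One may take $\Lambda=LI$, or $\Lambda=0$ if $f$ is linear and $A$ is injective. Let $\phi=\sum_i\phi_i$, $\vartheta=\sum_i\vartheta_i$, $X=\prod_iX_i$ and $V=\prod_iV_i$. For $w\in\operatorname{int}K^*$, $x\in X$ and $v\in V$ we have

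$$-\langle\nabla\phi(w),w\rangle=\vartheta,\qquad\|x\|^2\le\vartheta,\qquad\|v\|^2\le\vartheta.\tag{4}$$

The primal–dual function and the measure of infeasibility are

$$\mathcal L(u,v)=f(u)-\langle v,r(u)\rangle,\qquad\nu(u)=\max_{v\in V}\,\langle-v,r(u)\rangle.$$

A factor of type S contributes to $\nu(u)$ the sum of the negative parts of the eigenvalues of $r_i(u)$. A factor of type G contributes $\operatorname{dist}(r_i(u),K_i)$. For a linear program, $\nu$ is the $\ell_1$ norm of the constraint violation.

### 2.3 A metric built from dual iterates

Let $v^1,\dots,v^{\bar k}\in\operatorname{int}K^*$, let $\omega_k\ge0$ be weights with sum one, and put $\bar v=\sum_k\omega_kv^k$. We define a positive definite block diagonal operator $D$ by

$$D_i=\mathsf P_{\bar v_i^{1/2}}\quad\text{(type S)},\qquad D_i=\sum_k\omega_k\,\nabla^2\phi_i(v_i^k)^{-1/2}\quad\text{(type G)}.\tag{5}$$

For a linear program, $D=\operatorname{diag}(\bar v)$. For type S in general, $D_i=\nabla^2\phi_i(\bar v_i)^{-1/2}$. Thus $D$ lies halfway between the Euclidean metric and the metric of an interior-point method.

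**Lemma 3** *For all $x\in X$ and $v\in V$,*

$$\|x\|_D^2\le\sum_k\omega_k\langle v^k,x\rangle,\qquad\|v\|_{D^{-1}}^2\le-\sum_k\omega_k\langle\nabla\phi(v^k),v\rangle.\tag{6}$$

*Proof* It suffices to consider one factor.

*Type S.* Let $a\in\operatorname{int}K$ and $0\preceq x\preceq e$, so that $x^2\preceq x$. Lemma 1(ii) shows that $\mathsf L_{a^2}-\mathsf P_a$ is positive semidefinite. Hence
$$\langle x,\mathsf P_ax\rangle\le\langle x,a^2\circ x\rangle=\langle a^2,x^2\rangle\le\langle a^2,x\rangle.$$
The choice $a=\bar v^{1/2}$ gives the first inequality. The choice $a=\bar v^{-1/2}$ gives $\|v\|^2_{D^{-1}}\le\langle\bar v^{-1},v\rangle$.

The second inequality now follows from the convexity of $w\mapsto\langle w^{-1},v\rangle$ on $\operatorname{int}K$. To check this convexity, take a direction $h$ and put $\tilde h=\mathsf P_{w^{-1/2}}h$. By Lemma 1(iii),
$$(w+th)^{-1}=\mathsf P_{w^{-1/2}}(e+t\tilde h)^{-1}.$$
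The second derivative at $t=0$ is $2\mathsf P_{w^{-1/2}}\tilde h^2$, which belongs to $K$.

*Type G.* Let $H_k=\nabla^2\phi(v^k)$. By Lemma 2(i), $\langle h,x\rangle\le\langle v^k,x\rangle$ whenever $\|h\|_{H_k}\le1$. This means that $\|H_k^{-1/2}x\|\le\langle v^k,x\rangle$. Since $\|x\|\le1$, we get $\langle x,H_k^{-1/2}x\rangle\le\langle v^k,x\rangle$.

Likewise, Lemma 2(ii) and $\|v\|\le1$ give
$$\langle v,H_k^{1/2}v\rangle\le\|H_k^{1/2}v\|\le-\langle\nabla\phi(v^k),v\rangle.$$
We average over $k$ and use the operator convexity of the inverse, which gives $\|v\|^2_{D^{-1}}\le\sum_k\omega_k\langle v,H_k^{1/2}v\rangle$. □

## 3 Algorithm and convergence analysis

The scheme is stated in Algorithm 1. As in [2, 4], the lengths of the inner loops are fixed in advance and there is no stopping test. The outcome of one loop, however, is used to set the *metric* of the next one rather than its starting point.

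---

**Algorithm 1** Nested primal–dual scheme with a warm-started metric

Choose $u_0\in\mathbb R^d$ and integers $2\le k_1\le k_2\le\cdots$. Set $\mu_0=1$ and $D_0=I$.

FOR $n=1,2,\dots$

STEP 1. Set
$$\mu_n=\frac{2\sqrt{\mu_{n-1}}}{k_n},\qquad W=\frac{k_n}{\sqrt{\mu_{n-1}}}D_{n-1},\qquad Q=k_n^2W^{-1},\tag{7}$$
and factorize $M=2\Lambda+A^TWA$.

STEP 2. Set $u^0=z^0=M^{-1}(2\Lambda u_0+A^TWb)$ and $w^0=0$.

STEP 3. FOR $k=1,\dots,k_n$ compute
$$\bar u^k=\tfrac{k-1}{k+1}u^{k-1}+\tfrac2{k+1}z^{k-1},\tag{8}$$
$$v^k=\operatorname*{argmin}_{v\in\operatorname{int}K^*}\ k\mu_n\phi(v)+k\langle v,r(z^{k-1})\rangle+\tfrac12\|v-w^{k-1}\|_Q^2,\tag{9}$$
$$z^k=z^{k-1}-kM^{-1}\big(\nabla f(\bar u^k)-A^Tv^k\big),\tag{10}$$
$$w^k=v^k-kQ^{-1}A(z^k-z^{k-1}),\tag{11}$$
$$u^k=\tfrac{k-1}{k+1}u^{k-1}+\tfrac2{k+1}z^k.\tag{12}$$

STEP 4. Compute $D_n$ from $v^1,\dots,v^{k_n}$ by (5), with $\omega_k=2k/(k_n(k_n+1))$.

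STEP 5. Set $u_n=u^{k_n}$ and $\pi_n=2^n/\mu_n$, and output
$$U_n=\frac{\sum_{j=1}^n\pi_ju_j}{\sum_{j=1}^n\pi_j}.$$

END

---

Equations (8) and (12) give $\bar u^{k+1}=u^k+\frac{k-1}{k+2}(u^k-u^{k-1})$. This is the FISTA extrapolation, with no safeguard.

Problem (9) has a unique solution and splits over the factors of $K$. On a factor of type S, the operator $Q^{1/2}$ has the form $\mathsf P_a$, so it changes $\phi$ only by a constant. Therefore

$$v^k=\tfrac12Q^{-1/2}\Big(y+(y^2+4k\mu_ne)^{1/2}\Big),\qquad y=Q^{1/2}w^{k-1}-kQ^{-1/2}r(z^{k-1}).$$

This takes one spectral decomposition, as a projection onto the cone does. On a factor of type G, (9) is a smooth, strongly convex problem in the dimension of that factor, and we assume that it is solved exactly.

The inner loop is a preconditioned version of the accelerated primal–dual methods of [5, 18], with the cone replaced by a barrier as in [16]. The new ingredients are the metric in STEP 4 and its coupling with the barrier parameter in (7).

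### 3.1 Convergence analysis

We first note that $\mu_1\le1$ and
$$\frac{\mu_{n+1}}{\mu_n}=\frac{k_n}{k_{n+1}}\sqrt{\frac{\mu_n}{\mu_{n-1}}}.$$
Hence the sequence $\{\mu_n\}$ is nonincreasing. The next lemma describes one outer iteration.

**Lemma 4** *Suppose that Assumption 1 holds. Let $u\in\mathbb R^d$ satisfy $x=r(u)\in X$, let $v\in V$, and define*
$$E_n=\|x\|_{D_n}^2+\mu_n\|v\|_{D_n^{-1}}^2.$$
*Then, for all $n\ge1$,*

$$\mathcal L(u_n,v)-f(u)+E_n\le\mu_n\Big(\vartheta+\tfrac12\|u-u_0\|_\Lambda^2\Big)+\frac{\mu_n}{2\mu_{n-1}}E_{n-1}.\tag{13}$$

*Proof* Fix $n$ and write
$$T_k=\tfrac{k(k+1)}2,\qquad\Delta^k=z^k-z^{k-1},\qquad r^k=r(z^k),\qquad x^k=-\mu_n\nabla\phi(v^k).$$

By (8) and (12), $T_ku^k=T_{k-1}u^{k-1}+kz^k$ and $u^k-\bar u^k=(k/T_k)\Delta^k$. We apply Assumption 1(i) at $\bar u^k$, and bound the linearization of $f$ by $f$ at the points $u^{k-1}$ and $u$. Since $k^2\le2T_k$, we obtain

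$$T_kf(u^k)\le T_{k-1}f(u^{k-1})+kf(u)+k\langle\nabla f(\bar u^k),z^k-u\rangle+\|\Delta^k\|_\Lambda^2.\tag{14}$$

From (10) and $A(z^k-u)=r^k-x$ we get

$$k\langle\nabla f(\bar u^k),z^k-u\rangle=k\langle v^k,r^k-x\rangle+\tfrac12\|u-z^{k-1}\|_M^2-\tfrac12\|u-z^k\|_M^2-\tfrac12\|\Delta^k\|_M^2.\tag{15}$$

By (4), $\langle v^k,x^k\rangle=\mu_n\vartheta$. Therefore

$$\langle v^k,r^k-x\rangle=\langle v^k-v,r^k-x^k\rangle+\langle v,r^k\rangle+\mu_n\vartheta-\langle v^k,x\rangle-\langle v,x^k\rangle.\tag{16}$$

The optimality condition of (9) is $Q(v^k-w^{k-1})=k(x^k-r^{k-1})$. Together with (11), it gives $Q(w^k-w^{k-1})=k(x^k-r^k)$. Hence

$$\begin{aligned}k\langle v^k-v,r^k-x^k\rangle&=\langle v-v^k,w^k-w^{k-1}\rangle_Q\\&=\tfrac12\|v-w^{k-1}\|_Q^2-\tfrac12\|v-w^k\|_Q^2+\tfrac12\|v^k-w^k\|_Q^2-\tfrac12\|v^k-w^{k-1}\|_Q^2\\&\le\tfrac12\|v-w^{k-1}\|_Q^2-\tfrac12\|v-w^k\|_Q^2+\tfrac12\|A\Delta^k\|_W^2.\end{aligned}\tag{17}$$

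In the last step we used $\|v^k-w^k\|_Q^2=(k/k_n)^2\|A\Delta^k\|_W^2$.

We now combine (14)–(17). The terms in $\Delta^k$ cancel, because
$$\tfrac12\|\Delta^k\|_M^2=\|\Delta^k\|_\Lambda^2+\tfrac12\|A\Delta^k\|_W^2.$$
Sum over $k$, divide by $T=T_{k_n}$, and use $\sum_kkr^k=T\,r(u_n)$. The result is

$$\mathcal L(u_n,v)-f(u)+\sum_k\omega_k\big(\langle v^k,x\rangle+\langle v,x^k\rangle\big)\le\mu_n\vartheta+\frac{\|u-z^0\|_M^2+\|v\|_Q^2}{2T}.\tag{18}$$

By Lemma 3, the sum on the left is at least $E_n$.

For the right-hand side, observe that $z^0$ minimizes the nonnegative quadratic $\psi(z)=2\|z-u_0\|_\Lambda^2+\|r(z)\|_W^2$, whose Hessian is $2M$. Thus $\|u-z^0\|_M^2=\psi(u)-\psi(z^0)\le\psi(u)$. Moreover, (7) gives
$$\|x\|_W^2+\|v\|_Q^2=k_n\mu_{n-1}^{-1/2}E_{n-1}.$$
Since $2T\ge k_n^2$, the last term of (18) is at most
$$\frac2{k_n^2}\|u-u_0\|_\Lambda^2+\frac{E_{n-1}}{k_n\sqrt{\mu_{n-1}}}=\frac{\mu_n^2}{2\mu_{n-1}}\|u-u_0\|_\Lambda^2+\frac{\mu_n}{2\mu_{n-1}}E_{n-1}.$$
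Inequality (13) follows from $\mu_n\le\mu_{n-1}$. □

*Remark 1* The sum on the left of (18) is nonnegative, and a standard ergodic analysis would discard it. Here it bounds the size of $x$ and $v$ in the next metric. The barrier is what allows one operator to control $x$ while its inverse controls $v$.

We can now prove the main result.

**Theorem 1** *Suppose that Assumption 1 holds. For every $J\ge1$ and every $u\in\mathbb R^d$ with $r(u)\in X$, the output of Algorithm 1 satisfies*

$$f(U_J)+\nu(U_J)-f(u)\le\mu_J\big(2\vartheta+\|u-u_0\|_\Lambda^2\big).\tag{19}$$

*Proof* Fix $v\in V$, and let $C=\vartheta+\frac12\|u-u_0\|_\Lambda^2$ and $\pi_0=1$. Multiplying (13) by $\pi_n=2^n/\mu_n$ gives
$$\pi_n\big(\mathcal L(u_n,v)-f(u)\big)+\pi_nE_n\le2^nC+\pi_{n-1}E_{n-1}.$$
By (4), $E_0\le2\vartheta\le2C$. Summing over $n$, we find
$$\sum_{n=1}^J\pi_n\big(\mathcal L(u_n,v)-f(u)\big)\le2^{J+1}C.$$
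The function $\mathcal L(\cdot,v)$ is convex and $\sum_{n=1}^J\pi_n\ge2^J/\mu_J$. Hence $\mathcal L(U_J,v)-f(u)\le2\mu_JC$. It remains to maximize over $v\in V$. □

The factor $\mu_J$ depends only on the lengths of the inner loops. For a constant length $k_n\equiv k_{\max}$ it equals $(2/k_{\max})^{2-2^{1-J}}$. Doubling the lengths gives a bound in terms of the total work whose constant is uniform in $J$.

**Corollary 1** *Let $k_n=2^nq$ with $q\ge1$ an integer, and let $N=k_1+\dots+k_J$.*

*(i) For all $J$ and $q$, $\ \mu_J\le64\,N^{-2+2^{1-J}}$.*

*(ii) If $q=4$, then $\mu_J\le64/N^2$ for all $J$.*

*(iii) Given $0<\epsilon\le1/4$, take $J=\lceil\log_2\log_2(1/\epsilon)\rceil$ and $q=\lceil6\cdot2^{-J}/\sqrt\epsilon\,\rceil$. Then $\mu_J\le\epsilon$ and $N\le17/\sqrt\epsilon$.*

*Proof* Induction on (7) gives
$$\mu_n=\frac{16}{k_n^2}\Big(\frac q4\Big)^{2^{1-n}}.$$
Since $q\le N<2k_J$, items (i) and (ii) follow.

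In item (iii), $q\le4/\sqrt\epsilon$, so $(q/4)^{2^{1-J}}\le\epsilon^{-2^{-J}}\le2$. As $k_J\ge6/\sqrt\epsilon$, we get $\mu_J\le32\epsilon/36$. Finally,
$$N<2^{J+1}q\le12/\sqrt\epsilon+4\log_2(1/\epsilon)\le17/\sqrt\epsilon.\qquad□$$

For example, $\epsilon=10^{-9}$ requires five factorizations, whatever the size of the problem.

The unit bounds in $X$ and $V$ are only a normalization. Given $\xi,\zeta>0$, we say that Algorithm 1 is run *with scales $(\xi,\zeta)$* if it is applied to the data $f/(\xi\zeta)$, $\Lambda/(\xi\zeta)$, $A/\xi$ and $b/\xi$. In terms of the original data, (19) becomes

$$f(U_J)+\zeta\,\nu(U_J)-f(u)\le\mu_J\big(2\vartheta\xi\zeta+\|u-u_0\|_\Lambda^2\big)\qquad\text{whenever }r(u)\in\xi X.\tag{20}$$

**Corollary 2** *Suppose that Assumption 1 holds and that (2) has a solution $\hat u$ and a Lagrange multiplier $\hat v$ with $r(\hat u)\in\xi X$ and $\hat v\in\zeta V$. Then Algorithm 1, run with scales $(\xi,2\zeta)$, satisfies*
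$$\max\big\{|f(U_J)-f(\hat u)|,\ \zeta\,\nu(U_J)\big\}\le\mu_J\big(4\vartheta\xi\zeta+\|\hat u-u_0\|_\Lambda^2\big).$$

*Proof* Let $\delta$ be the right-hand side. By (20),
$$f(U_J)-f(\hat u)+2\zeta\nu(U_J)\le\delta.$$
Since $\mathcal L(U_J,\hat v)\ge f(\hat u)$, we also have $f(U_J)-f(\hat u)\ge-\zeta\nu(U_J)$. These two inequalities imply the claim. □

Together with Corollary 1(i), this proves (3).

*Remark 2* On the scale of Corollary 2, the iteration count $O(\epsilon^{-1/2})$ is smaller than the interior-point count when $\epsilon\gg1/\vartheta$. For smaller $\epsilon$, the remaining advantage is the number of factorizations. We make no claim about the best arithmetic cost for dense problems, where interior-point methods can amortize their updates [8]. The scale $\vartheta\xi\zeta$ is natural for problems made of many comparable blocks, as in imaging. It can be pessimistic when the solution is concentrated on a few components.

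### 3.2 Composite problems

We return to problem (1). Here no bound on the multipliers has to be supplied.

**Corollary 3** *Let $f$ be convex with $L$-Lipschitz continuous gradient, $L>0$. Let $g(Au)=\sum_{i=1}^mg_i(A_iu)$, where each $g_i:\mathbb R^{d_0}\to\mathbb R$ is convex and $\lambda$-Lipschitz continuous. Suppose that (1) has a solution with $\|A_i\hat u\|\le B$ for all $i$, where $\lambda,B>0$ are known. Then Algorithm 1, applied to the conic reformulation given in the proof, produces points $U_J$ with*
$$F(U_J)-F(\hat u)\le\mu_J\big(9(d_0+2)\,m\lambda B+L\|\hat u-u_0\|^2\big).$$

*Proof* After rescaling $A$ and $F$ and subtracting a constant, we may assume that $\lambda=B=1$ and $g_i(0)=0$. Let $K_i\subset\mathbb R^{d_0+2}$ be the proper cone generated by
$$\{(1,y,t):\ \|y\|\le1,\ g_i(y)\le t\le2\}.$$
Every proper cone has a logarithmically homogeneous self-concordant barrier whose parameter does not exceed its dimension [14]. So $K_i$ is of type G with $\vartheta_i\le d_0+2$.

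Consider the problem of minimizing $f(u)+\sum_it_i$ subject to $(1,A_iu,t_i)\in K_i$. It satisfies Assumption 1 with $\Lambda=\operatorname{diag}(LI,0)$. At $u=\hat u$ and $t_i=g_i(A_i\hat u)$, every slack has norm at most $\sqrt3$.

Any point of $K_i$ has the form $(s,sy',t')$ with $s\ge0$, $\|y'\|\le1$ and $t'\ge sg_i(y')$. Since $|g_i(y')|\le1$, for arbitrary $(y,t)$ we have
$$g_i(y)\le g_i(y')+\|y-y'\|\le t+|t-t'|+\|y-sy'\|+2|1-s|.$$
By the Cauchy–Schwarz inequality, $g_i(y)\le t+\sqrt6\operatorname{dist}((1,y,t),K_i)$. We apply (20) with $\xi=\sqrt3$ and $\zeta=\sqrt6$, note that $2\sqrt{18}<9$, and keep the $u$-component of the output. □

*Remark 3* The barrier in this proof need not be explicit. For $g_i=\lambda\|\cdot\|$, one minimizes $f(u)+\lambda\sum_it_i$ under the second-order cone constraints $\|A_iu\|\le t_i$, and every step is then explicit. The eigenvalues of the slacks are $t_i\pm\|A_iu\|$. Thus (20) applies with $\vartheta=2m$, $\xi=2B$ and $\zeta=\lambda$, and gives
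$$F(U_J)-F(\hat u)\le\mu_J\big(8m\lambda B+L\|\hat u-u_0\|^2\big).$$

This covers total variation and total generalized variation. For these models on a square grid with $O(d)$ unknowns, $M$ has a bounded stencil. Nested dissection [12] factorizes it in $O(d^{3/2})$ operations, and each solve costs $O(d\log d)$. Suppose that $L$, $\lambda$, $B$ and $\|\hat u-u_0\|_\infty$ are bounded independently of $d$. An error $\epsilon$ per pixel then costs $O(\epsilon^{-1/2})$ gradients and
$$O\big(d^{3/2}\log\log(1/\epsilon)+\epsilon^{-1/2}d\log d\big)$$
further operations.

## 4 A matching lower bound

We now take $K=\mathbb R^\vartheta_{\ge0}$ and $f(u)=\langle c,u\rangle$, and show that the exponents in Corollary 1(i) cannot be improved in the following class of methods.

### 4.1 The class of methods

Given points $z_1,\dots,z_s$, the *history* of constraint $i$ after step $s$ is $(b_i,(Az_1)_i,\dots,(Az_s)_i)$.

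**Definition 1** A *run with $N$ solves and $J$ metrics* is a sequence $z_1,\dots,z_N$, divided into at most $J$ *rounds* of consecutive steps, such that

$$(\alpha_sI+A^TW_sA)z_s=A^Ty_s+h_s.\tag{21}$$

Here $\alpha_s\ge0$, $W_s\succeq0$ is diagonal, the matrix in (21) is positive definite, and $h_s\in\operatorname{span}\{c,z_1,\dots,z_{s-1}\}$. We require that

(a) constraints with the same history after step $s-1$ have the same entry of $y_s$;

(b) constraints with the same history at the beginning of the current round have the same entry of $W_s$.

An *output* of the run is any point of $\operatorname{span}\{z_1,\dots,z_N\}$.

Subject to (a) and (b), all choices may depend on the whole problem. In particular, arbitrary linesearches, inertial parameters and safeguards are allowed.

With $\Lambda=0$, Algorithm 1 generates such a run, with one additional solve per round. Started at the origin, the scheme of [2] does so with $W_s=0$, and ADMM does so with $W_s$ a multiple of $I$. The usual primal–dual interior-point iterations, started from $u=0$ with uniform slacks and multipliers, correspond to one round per Newton matrix. Methods that weight constraints by inspecting the rows of $A$, for instance through row norms or leverage scores, are not covered.

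**Theorem 2** *For all $N,J\ge1$ there is a linear program with a solution $\hat u$ such that $r(\hat u)\in[0,1]^\vartheta$, with all Lagrange multipliers in $[0,1]^\vartheta$, and with the following property. Every output $u$ of every run with $N$ solves and $J$ metrics satisfies*
$$f(u)+\nu(u)-f(\hat u)\ge\frac{\vartheta}{8\,(96N)^{2-2^{1-J}}}.$$

### 4.2 Proof of Theorem 2

The example is a tree of chains. Information crosses a chain at one link per solve, unless the metric distinguishes two kinds of rows in it. These rows have identical histories until information has crossed the chains one level below.

*Step 1: reduction to a sum of absolute values.* Let $R_i(p)=\langle a_i,p\rangle-\beta_i$, $i=1,\dots,m$, be affine functions, which we call *rows*, and let
$$G(p)=\sum_i|R_i(p)|+\langle c',p\rangle.$$
We consider the linear program in $u=(p,t)$

$$\min\ \tfrac12\sum_it_i+\tfrac12\langle c',p\rangle\quad\text{subject to}\quad\tfrac12\big(t_i\pm R_i(p)\big)\ge0,\tag{22}$$

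for which $\vartheta=2m$. The two multipliers of a row have sum one, so they lie in $[0,1]$.

If $r_i^\pm$ are the two slacks of row $i$, then $\frac12t_i$ and their negative parts add up to $\frac12(|r_i^+|+|r_i^-|)\ge\frac12|R_i(p)|$. Hence

$$f(u)+\nu(u)\ge\tfrac12G(p).\tag{23}$$

Equality holds at the feasible point with $t_i=|R_i(p)|$, whose slacks lie in $[0,|R_i(p)|]$.

Let $p_s$ be the $p$-component of $z_s$. The history of row $i$ after step $s$ is $(\beta_i,\langle a_i,p_1\rangle,\dots,\langle a_i,p_s\rangle)$. By (21), $z_s$ minimizes a strictly convex quadratic. Writing $\theta=\langle a_i,p\rangle$, the terms of this quadratic that contain $t_i$ have the form
$$\frac{\alpha_s}2t_i^2-ht_i+\sum_\pm\Big(\frac{w^\pm}8(t_i\pm\theta)^2-\frac{y^\pm}2(t_i\pm\theta)\Big).$$

By induction on $s$, rows with the same history after step $s-1$ have the same coefficients $h,w^\pm,y^\pm$, and rows with the same history after step $s$ have the same $t_i$ in $z_s$. Minimizing over $t$, we find that $p_s$ is the unique minimizer of

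$$\frac{\alpha_s}2\|p\|^2-\langle h_s',p\rangle+\sum_i\Big(\frac{\tilde w_i}2\langle a_i,p\rangle^2-\tilde y_i\langle a_i,p\rangle\Big),\tag{24}$$

where $h_s'\in\operatorname{span}\{c',p_1,\dots,p_{s-1}\}$ and the following properties hold.

- The weight $\tilde w_i$ depends only on the history of row $i$ at the beginning of the round.
- The coefficient $\tilde y_i$ depends only on its history after step $s-1$.
- If the latter history is zero, then $\tilde y_i=0$. Indeed, the two constraints of the row then have the same history, so $w^+=w^-$ and $y^+=y^-$.

*Step 2: construction.* Let $\ell=3N+1$ and $\gamma_0=1$, and define
$$\kappa_j=(24\ell)^{2-2^{1-j}},\qquad\eta_j=\lceil\sqrt{\kappa_{j-1}}\,\rceil,\qquad\gamma_j=\eta_j\gamma_{j-1}.$$
Thus $\kappa_0=1$ and $\kappa_j=24\ell\sqrt{\kappa_{j-1}}$.

We define recursively what it means to *load* a scalar variable $x$. Loading $x$ at level $0$ adds the linear term $-x$ to $G$. Loading $x$ at level $j\ge1$ creates, for each sign $\sigma=\pm1$, a *chain* of new variables $x_1,\dots,x_\ell$, together with

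1. $\gamma_j$ copies of the row $x_1-(1+\sigma x)/2$;
2. for $k=1,\dots,\ell-1$, the *link* $k$, made of $\gamma_{j-1}$ copies of the row $(x_k+x_{k+1})/2$ and $4\eta_j^2\gamma_{j-1}$ copies of the row $(x_k-x_{k+1})/(4\eta_j)$;
3. the linear terms $-\frac12\gamma_{j-1}(x_1+x_\ell)-\sigma\gamma_jx_\ell$;
4. a load at level $j-1$ on each of $x_2,\dots,x_{\ell-1}$.

The multiplicities are chosen so that

$$\sum_{i\in\text{link }k}\langle a_i,p\rangle^2=\tfrac12\gamma_{j-1}\big(x_k^2+x_{k+1}^2\big).\tag{25}$$

We claim that a load at level $j$ contributes at least $-\gamma_jx$ to $G$, and that for $|x|\le1$ equality can be attained with all its rows in $[-1,1]$. This is clear for $j=0$. For $j\ge1$, put $\bar x_k=(x_k+x_{k+1})/2$. By induction, the chain with sign $\sigma$ contributes at least
$$\gamma_{j-1}\sum_k\big(|\bar x_k|-\bar x_k\big)+\gamma_j\Big(\Big|x_1-\frac{1+\sigma x}2\Big|+\sum_k|x_k-x_{k+1}|-\sigma x_\ell\Big)\ \ge\ -\gamma_j\,\frac{\sigma+x}2.$$
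Equality can be attained when all $x_k$ equal $(1+\sigma x)/2\in[0,1]$. Summing over $\sigma$ proves the claim.

The number $m_j$ of rows in a load at level $j$ is at most $\kappa_j\gamma_j$. Indeed, $m_0=0$, and by induction $m_{j-1}\le\eta_j^2\gamma_{j-1}$. Therefore
$$m_j\le2\big(\gamma_j+6(\ell-1)\eta_j^2\gamma_{j-1}\big)\le12\ell\eta_j\gamma_j\le\kappa_j\gamma_j.$$

The function $G$ consists of a *root* variable $x_*$ loaded at level $J$, together with $2\gamma_J$ copies of each of the rows $(x_*-1)/2$ and $(-x_*-1)/2$. Then
$$G(p)\ge\gamma_J\big(|x_*-1|+|x_*+1|-x_*\big).$$
Consequently $\min G=\gamma_J$, and the minimum is attained with $x_*=1$ and all rows in $[-1,1]$. This provides $\hat u$. On the other hand, $G(p)\ge2\gamma_J$ whenever $x_*=0$.

We have $\vartheta=2(m_J+4\gamma_J)\le4\kappa_J\gamma_J$. By (23), any point with $x_*=0$ therefore has error at least $\gamma_J/2\ge\vartheta/(8\kappa_J)$. Since $\ell\le4N$, it remains to prove that $x_*=0$ in every $p_s$.

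*Step 3: the root does not move.* Let $j(s)\in\{1,\dots,J\}$ be the round of step $s$. We call a variable $x$ *protected at step $s$* if it is loaded at a level at least $j(s)$, and either it is the root or its position $k$ in its chain satisfies $s<k\le\ell-s$. Such a variable is also protected at all earlier steps.

Let $S_s(x)$ consist of $x$, the variables at positions at most $2N+1-s$ in the two chains created by loading $x$, and all variables created recursively by loading the latter. These sets decrease with $s$. Let $\tau$ be the linear involution that changes the sign of $x$ and exchanges its two chains, together with everything attached to them. We prove the following by induction on $s$.

**Claim.** *If $x$ is protected at step $s$, the restriction of $p_s$ to $S_s(x)$ is invariant under $\tau$. In particular, $x=0$ in $p_s$.*

Let $S=S_s(x)$. The rows that involve both $S$ and its complement belong to two kinds of links.

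First, if $x$ is not the root, there are the two links adjacent to $x$ in its own chain. The variable $x$ and its two neighbours were protected at all earlier steps, so these rows have zero history. They therefore have a common weight $\tilde w_i$, and $\tilde y_i=0$. By (25), they contribute to (24) a multiple of $x^2$ and terms that do not involve $S$.

Second, there is link $2N+1-s$ in each of the two chains of $x$. Its endpoints have positions in $[N+1,\ell-N]$ and are loaded at a level at least $j(s)-1$. They were thus protected at every step of the earlier rounds. So the rows of this link had zero history at the beginning of the current round, and they have a common weight. By (25), the link contributes no product of its two endpoints to (24).

It follows that (24) is the sum of a function of the variables in $S$ and a function of the other variables. We check that the first function is invariant under $\tau$.

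The terms $\alpha_s\|p\|^2$ and the multiples of $x^2$ are invariant. Apart from the links adjacent to $x$, the rows involving $S$ are permuted by $\tau$, with their constants $\beta_i$ preserved. This includes the rows $(\pm x_*-1)/2$ if $x$ is the root. These rows involve only variables of $S_{s-1}(x)$, on which $p_1,\dots,p_{s-1}$ are invariant. Hence corresponding rows have equal histories, and so equal $\tilde w_i$ and $\tilde y_i$.

Finally, $c'$ is invariant on $S$. It vanishes at $x$, because $x$ is loaded at a positive level and is not the end of a chain. The only linear term that distinguishes the two chains sits at position $\ell$, outside $S$. Thus $h_s'$ is invariant on $S$ as well.

The minimizer of (24) is unique, so its restriction to $S$ is invariant. This proves the claim. The root is protected at every step, and the theorem follows. □

*Remark 4* By Theorem 2, a bound $C\vartheta/N^2$ within this class requires $(96N)^{2^{1-J}}\le8\cdot96^2C$. For fixed $C$, this means $J\ge\log_2\log_2N-O(1)$. Taking $J=N$ shows that no number of metrics gives a better order than $\vartheta/N^2$. As usual for dimension-free bounds, the size of the example grows with $N$ and $J$.

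The use of replicated rows to mislead a least-squares solver recalls the parallel paths in the tightness example of [7]. Similar doubly exponential trade-offs between adaptivity and error are known for batched bandits [20].

## 5 Conclusions

We have shown that a nested primal–dual scheme with prefixed inner loops attains the FISTA rate on conic problems with known blockwise bounds, provided that each loop passes a metric to the next one. With $J$ factorizations the exponent is $2-2^{1-J}$, so a doubly logarithmic number of them is enough. For linear programs and the methods of Definition 1, this trade-off is exact, and doubling the length of the inner loop is an optimal rule up to a constant factor.

Unlike the scheme of [2], ours needs linear solves and an a priori bound on a solution. We have proved rates for the objective and the infeasibility, not convergence of the iterates, and we have not tested the scheme numerically. Natural next questions are whether the bounds can be estimated during the run, and whether weights that depend on the rows of $A$ can beat the exponents of Theorem 2.
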